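\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\e}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Reals}{\mathbb{R}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\done}{\hfill$\Box$\medskip}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{proposition}{\bf Proposition}

\begin{document}

\title{Chaos in a Gaussian external field for the Edwards-Anderson model in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We compare two copies of the Edwards-Anderson model on $\Z^d$ with the same i.i.d.\ symmetric sub-Gaussian couplings. The first has no external field, and the second has an i.i.d.\ Gaussian field with any mean and any positive variance. In every dimension and at all temperatures, including zero, we prove that their site overlap concentrates at zero at an exponential rate in the volume, and that it vanishes for every pair of infinite volume Gibbs states. In a centered field of strength $h\leq 1$ the overlap is lost on all scales $L\gg h^{-2}$, as the Imry-Ma argument of Fisher and Huse predicts. For a nonrandom uniform field we prove the weaker statement that the overlap is asymptotically bounded by the magnetization. This gives chaos for $L^{-1/2}\ll h\ll 1$ if the temperature is positive or the couplings have a bounded density.
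\end{abstract}

\section{Introduction and main results.}

The scaling theory of spin glasses \cite{McM}, \cite{FH86}, \cite{BM87} predicts that the equilibrium state is completely rearranged at long distances by a small change of the couplings or of the temperature, and also by an arbitrarily weak external field. For mean-field models many such statements are now theorems. Panchenko and Talagrand \cite{PT} exhibited chaos in external field in the spherical Sherrington-Kirkpatrick (SK) model. Chen and Panchenko \cite{CP} derived several forms of chaos in mixed $p$-spin models from Ghirlanda-Guerra identities for coupled systems, Chen \cite{Chen14} treated changes of a random field in even-spin models, and Aronow and Lopatto \cite{AL} recently proved temperature chaos in the SK model. The original predictions, however, concern the short-range Edwards-Anderson (EA) model. For this model chaos in disorder was proved by Chatterjee \cite{Cha23} (see also \cite{CKS}), while chaos in external field has, as far as we know, remained open. It has been studied by replica and numerical methods \cite{Kon}, \cite{SHYT}, and it is taken as a hypothesis in \cite{Nis}. In this paper we prove it for Gaussian fields in every dimension, with no assumption on the structure of the low temperature phase.

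Let $\Lambda$ be either a finite subset of $\Z^d$ or a $d$-dimensional discrete torus, with the nearest neighbor edges. For $\sigma\in\{-1,+1\}^\Lambda$ and $y\in\Reals^\Lambda$ consider the Hamiltonian
\begin{equation}
H(\sigma;J,y)=\sum_{e=\{x,x'\}}J_e\sigma_x\sigma_{x'}+\sum_{x\in\Lambda}y_x\sigma_x.
\label{Ham}
\end{equation}
Throughout the paper we assume that
\begin{equation}
\mbox{the couplings $J_e$ are i.i.d.\ and symmetric, and }\ \e\exp(J_e^2/4)\leq 2.
\label{Coup}
\end{equation}
This includes standard Gaussian and $\pm1$ couplings. The Gibbs measure at inverse temperature $\beta$ is proportional to $\exp\beta H$, and for $\beta=\infty$ it is the uniform measure on the maximizers of $H$. Given $\beta_1,\beta_2\in(0,\infty]$, possibly equal, let $G^1$ be the Gibbs measure with parameters $(\beta_1,J,0)$ and $G^2$ the one with parameters $(\beta_2,J,y)$. We sample $(\sigma,\rho)$ from $G^1\times G^2$ and write $\la\cdot\ra$ for the corresponding average. Fix a cube $A\subseteq\Lambda$ of side $L$, which may be all of $\Lambda$, let $N=L^d$, and define the site overlap
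$$
R=R(\sigma,\rho)=\frac1N\sum_{x\in A}\sigma_x\rho_x.
$$
Chaos in external field means that $R$ is close to zero for large $L$, however weak the field is.

The reason to expect this is the argument of Imry and Ma \cite{IM}. Reversing a domain of size $\ell$ can gain an energy of order $h\ell^{d/2}$ from a random field of strength $h$. In a ferromagnet the reversal costs $\ell^{d-1}$. Accordingly, a weak field destroys ferromagnetic order when $d\leq 2$ \cite{AW} and does not when $d\geq 3$ \cite{Imb}, \cite{BK}. Fisher and Huse \cite{FH86}, \cite{FH88} argued that in a spin glass the cost is $\ell^\theta$ with $\theta\leq (d-1)/2$, so that the field wins in every dimension, at a length which is at most of order $h^{-2}$. Their argument presupposes the droplet picture. What is known rigorously is that the free energy difference between periodic and antiperiodic boundary conditions has fluctuations of order at most $\ell^{(d-1)/2}$ (see \cite{ANSW} and the references there).

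\smallskip
\noindent
\textbf{Chaos in a Gaussian field.} Let $(g_x)$ be i.i.d.\ standard Gaussian random variables independent of the couplings, and let
\begin{equation}
y_x=h_0+hg_x,\ \mbox{ where } h_0\in\Reals \mbox{ and } h>0.
\label{Field}
\end{equation}
We write $\bar h=\min(h,1)$ and $\bar\beta=\min(\beta_2,1)$, and denote by $K$ constants that depend only on $d$ and may change from line to line. The following is our main result.

\begin{theorem}\label{Th1}
If (\ref{Coup}) and (\ref{Field}) hold then, for all $d\geq 1$, $\beta_1,\beta_2\in(0,\infty]$ and $0<q\leq 1$,
\begin{equation}
\e\bigl\la I(|R|\geq q)\bigr\ra\leq K\exp\Bigl(-\frac{\bar\beta}{K}\,\frac{h^2}{h^2+h_0^2}\,q^{2d+4}\,(\bar h^2L)^d\Bigr).
\label{Main}
\end{equation}
\end{theorem}\noindent
The bound is uniform in $\Lambda\supseteq A$. For a weak centered field, the exponent is proportional to the number of cubes of side $h^{-2}$ that fit in $A$.

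\smallskip
\noindent
\textit{Example 1.} Let the couplings be Gaussian, $A=\Lambda$ and $\beta_1=\beta_2=\infty$. Without a field the ground state is unique up to sign, so that $|R|=1$. If $h_0=0$ and $0<h\leq 1$ then integrating (\ref{Main}) gives $\e\la|R|\ra\leq K(h^2L)^{-d/(2d+4)}$.

\smallskip
\noindent
\textit{Example 2.} When $h_0=0$, the only property of $\sigma$ used in the proof is that $(J,\sigma)$ is independent of $(g_x)$. Thus (\ref{Main}) also holds when the first system has its own independent field, or when $\sigma$ is an arbitrary function of the couplings.

\smallskip
Since the rate in (\ref{Main}) is of the order of the volume, we can treat all boundary conditions at once, including those that depend on the disorder. Let $\Lambda_n=[-n,n]^d\cap\Z^d$. Denote by $\mathcal{G}(\beta,J,y)$ the set of infinite volume Gibbs states, that is, probability measures on $\{-1,+1\}^{\Z^d}$ whose conditional law in each $\Lambda_n$, given the spins outside, is the Gibbs measure with that boundary condition.

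\begin{theorem}\label{Th2}
Suppose that (\ref{Coup}) and (\ref{Field}) hold, and fix $\beta_1,\beta_2\in(0,\infty]$. For almost all $(J,y)$, for every $\mu^1\in\mathcal{G}(\beta_1,J,0)$ and every $\mu^2\in\mathcal{G}(\beta_2,J,y)$,
$$
\lim_{n\to\infty}\frac{1}{|\Lambda_n|}\sum_{x\in\Lambda_n}\sigma_x\rho_x=0\quad\mbox{for $\mu^1\times\mu^2$-almost all $(\sigma,\rho)$.}
$$
\end{theorem}\noindent
If the couplings have a continuous distribution then maximizers with given boundary spins are unique. In this case the theorem shows that every infinite volume ground state without the field is orthogonal to every ground state in the field.

The lattice structure is needed only for the explicit rate in (\ref{Main}). The next result applies, for instance, to spin glasses on random regular graphs.

\begin{theorem}\label{Th3}
Let $A=\Lambda$ be any graph with $N$ vertices and degrees at most $\Delta$. If (\ref{Coup}) and (\ref{Field}) hold then for $0<q\leq 1$ there exists $c>0$, depending only on $\Delta,q,h,h_0$ and $\beta_2$, such that $\e\la I(|R|\geq q)\ra\leq 8e^{-cN}$.
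\end{theorem}

\noindent
\textbf{Uniform field.} Theorem \ref{Th1} covers a uniform field with an arbitrarily small Gaussian component. For a field on the lattice that is exactly uniform, we control the overlap in terms of the magnetization $M=N^{-1}\sum_{x\in A}\rho_x$.

\begin{theorem}\label{Th4}
If (\ref{Coup}) holds and $y_x=h>0$ for all $x$ then, for $0<q\leq 1$,
\begin{equation}
\e\bigl\la I(|R|\geq M+q)\bigr\ra\leq K\exp\Bigl(-\frac{\bar\beta}{K}\,q^{2d+4}\,(\bar h^2L)^d\Bigr).
\label{Unif}
\end{equation}
Suppose, in addition, that $A=\Lambda$, that $\beta_2$ is fixed, and that either $\beta_2<\infty$ or the couplings have a bounded density. If $h\to0$ and $h^2L\to\infty$ then $\e\la|R|\ra\to0$.
\end{theorem}\noindent
We do not prove that $R\to0$ in an exactly uniform field of fixed size, and we do not expect the length $h^{-2}$ to be optimal when $d\geq 2$. Also, our results say that the field destroys the order that is present at zero field. They do not decide whether a different spin glass order exists in the field.

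\smallskip
\noindent
\textbf{The approach.} Our starting point is an idea of Chen and Panchenko \cite{CP}: disorder that belongs to only one of the two systems can be evaluated on a replica from the other, where it is an independent Gaussian variable. In our setting this variable is $\sum_x g_x\sigma_x$. Tilting the disorder by its exponential shifts $g$ to $g+s\sigma$, and chaos follows if this shift raises the free energy by only $o(s)N$. The estimate that we need is thus a rounding of a first order transition, in the spirit of Aizenman and Wehr \cite{AW}.

To bound the response of a block to the shift we use Chatterjee's observation \cite{Cha23} that gauge symmetry forces certain functions of the couplings to have a high degree. This suffices if the surroundings of the block are independent of the couplings inside it. The main difficulty is that the shift destroys this independence, because $\sigma$ depends on all the couplings in an uncontrolled way. However, the shifted field carries only $O(s^2N)$ information about the couplings. We apply a small noise to the couplings and use entropy dissipation, as in Otto and Villani \cite{OV}, to show that the noise hardly changes the free energy and restores enough independence.

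\section{Response to a field that depends on the couplings.}

In this section we estimate the effect of a small shift of the field, simultaneously for all directions $\sigma$. Let
$$
F(J,y)=\frac{1}{\beta_2}\log\sum_\rho\exp\beta_2H(\rho;J,y),
$$
with $F=\max_\rho H$ if $\beta_2=\infty$. This function is convex and $1$-Lipschitz in each coordinate.

To treat both kinds of field together we use two families $(\nu_u)_{|u|\leq 1/2}$ of probability measures on $\Reals$, each with an operator $\nabla$ and a function $k$.
\begin{enumerate}
\item[(G)] $\nu_u$ is the law of $h_0\varepsilon+h(g+u)$, where $g$ is standard Gaussian and $\varepsilon$ is an independent symmetric sign. Here $\nabla f=hf'$ and $k(z)=\e(g\,|\,h_0\varepsilon+hg=z)$.
\item[(U)] $\nu_u(\{\pm h\})=(1\pm u)/2$. Here $\nabla f$ is the constant $(f(h)-f(-h))/2$ and $k(z)=z/h$.
\end{enumerate}
In both cases $\nu_{-u}$ is the reflection of $\nu_u$, the function $k$ is odd, $\int k^2d\nu_0\leq 1$, and every $1$-Lipschitz function $f$ satisfies
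\begin{equation}
|\nabla f|\leq h,\qquad \frac{d}{du}\int f\,d\nu_u=\int\nabla f\,d\nu_u,\qquad \int\nabla f\,d\nu_0=\int kf\,d\nu_0.
\label{Tilt}
\end{equation}
In case (G) the last identity is Gaussian integration by parts. The relative entropy satisfies
\begin{equation}
\KL(\nu_u\|\nu_0)\leq u^2.
\label{KL}
\end{equation}
Indeed, in case (G) it is at most the relative entropy $u^2/2$ of a Gaussian shift, and in case (U) it is at most the $\chi^2$-divergence $u^2$.

Fix an integer $1\leq\ell\leq L$. All distances will be graph distances in $\Lambda$. Let $V$ be the set of sites within distance $\ell$ of $A$, and let $\E$ be the set of edges with at least one endpoint in $V$, so that $|V|,|\E|\leq KN$. Write $J_e=a_e\omega_e$, where $a_e=|J_e|$ and $\omega_e$ is an independent symmetric sign. For the rest of this section we freeze all the $a_e$, the signs outside $\E$ and the field outside $V$, and we assume that
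\begin{equation}
\sum_{e\in\E}a_e^2\leq\kappa^2N.
\label{Kappa}
\end{equation}
Then $F=F(\omega,y)$ is a function on $\{-1,+1\}^{\E}\times\Reals^V$. We denote by $\e_0$ the expectation on this space when $\omega$ is uniform and the $y_x$ are independent with law $\nu_0$. For $B\subseteq V$, we denote by $\e_B$ integration with respect to $\nu_0$ in the variables $(y_x)_{x\in B}$ only. The operator $\nabla$ acting on $y_x$ is written $\nabla_x$.

For $U\subseteq V$, let $\partial U$ be the set of edges with exactly one endpoint in $U$. The gauge transformation $T_U$ reverses $y_x$ for $x\in U$ and $\omega_e$ for $e\in\partial U$. Reversing the spins in $U$ shows that $F\circ T_U=F$. We call a function gauge invariant if it is invariant under every $T_U$.

Let $f^e$ be the function $f$ with $\omega_e$ reversed, and let $D_ef=(f-f^e)/2$. The operator $D_e$ is the orthogonal projection onto the Walsh monomials that contain $\omega_e$, and $|D_eF|\leq a_e$. For a probability density $p$ with respect to $\e_0$ we define
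$$
\I(p)=\sum_{e\in\E}\e_0(D_e\sqrt p)^2.
$$

Our first lemma is a weighted form of the degree bound in \cite{Cha23}.

\begin{lemma}\label{Lem1}
Let $x\in A$, let $\E_x$ be the set of edges with both endpoints within distance $\ell$ of $x$, and let $B\subseteq V$ contain the ball of radius $\ell$ around $x$. If $b=\e_B\nabla_xF$ then, for any gauge invariant density $p$,
\begin{equation}
\ell\,\e_0\,pb^2\leq 2\sum_{e\in\E_x}\Bigl(\e_0\,p(D_eb)^2+h^2\,\e_0(D_e\sqrt p)^2\Bigr).
\label{Single}
\end{equation}
\end{lemma}\noindent
\textbf{Proof.} Let $\bar p=\e_Bp$. For $0\leq r<\ell$ let $U_r$ be the ball of radius $r$ around $x$. The sets $\partial U_r$ are disjoint subsets of $\E_x$. Since $U_r\subseteq B$ and $\nu_0$ is symmetric, $\bar p$ does not change when all the signs in $\partial U_r$ are reversed. By (\ref{Tilt}) we have $b=\e_B(k(y_x)F)$ and, since $k$ is odd and $x\in U_r$, the same operation changes the sign of $b$.

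Therefore each Walsh monomial in the expansion of $f=b\sqrt{\bar p}$ contains an odd number of edges from each $\partial U_r$, and hence at least $\ell$ edges from $\E_x$. (If some $\partial U_r$ is empty then $f=0$.) Since $b$ does not depend on the field in $B$, Parseval's identity gives
$$
\ell\,\e_0\,pb^2=\ell\,\e_0f^2\leq\sum_{e\in\E_x}\e_0(D_ef)^2.
$$
We have $D_ef=\sqrt{\bar p}\,D_eb+b^eD_e\sqrt{\bar p}$ and $|b|\leq h$, so
$$
(D_ef)^2\leq 2\bar p\,(D_eb)^2+2h^2(D_e\sqrt{\bar p})^2.
$$
Finally, $\sqrt{\bar p}$ is the norm of $\sqrt p$ in $L^2(\nu_0^{\otimes B})$, and the triangle inequality in this space gives $(D_e\sqrt{\bar p})^2\leq\e_B(D_e\sqrt p)^2$. \done

Next we sum (\ref{Single}) over the sites. Partition $A$ into rectangular boxes $C$ whose sides have between $\ell$ and $2\ell$ sites, and let $B(C)\subseteq V$ be the set of sites within distance $\ell$ of $C$. Then $|B(C)|\leq K\ell^d$, and each site belongs to at most $K$ of the sets $B(C)$. For $x\in C$ we put
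$$
B_x=B(C),\qquad b_x=\e_{B_x}\nabla_xF.
$$

\begin{lemma}\label{Lem2}
For any gauge invariant density $p$,
\begin{equation}
\ell\sum_{x\in A}\e_0\,pb_x^2\leq K\bigl(\kappa^2N+h^2\ell^d\,\I(p)\bigr).
\label{Sum}
\end{equation}
\end{lemma}\noindent
\textbf{Proof.} Fix $C$ and let $B=B(C)$. The functions $k(y_x)$, $x\in C$, are orthogonal in $L^2(\nu_0^{\otimes B})$ and have norm at most one. By Bessel's inequality we have the pointwise bound
$$
\sum_{x\in C}(D_eb_x)^2=\sum_{x\in C}\bigl(\e_B(k(y_x)D_eF)\bigr)^2\leq\e_B(D_eF)^2\leq a_e^2.
$$
For $x\in C$, every edge of $\E_x$ lies inside $B$. Hence Lemma \ref{Lem1} gives
$$
\ell\sum_{x\in C}\e_0\,pb_x^2\leq 2\sum_{e\subseteq B}\Bigl(a_e^2+h^2|C|\,\e_0(D_e\sqrt p)^2\Bigr).
$$
It remains to sum over $C$ and use (\ref{Kappa}). \done

For $p=1$, Lemma \ref{Lem2} says that the averaged local magnetization $b_x/h$ is typically of order at most $1/(h\sqrt\ell)$. This is the ratio $\ell^{(d-1)/2}/(h\ell^{d/2})$ of the two energies in the argument of Fisher and Huse. The term $\I(p)$ accounts for the dependence between the couplings and the field, and the next lemma shows how to reduce it.

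\begin{lemma}\label{Lem3}
Let $(\omega,y)$ have a density $p_0$ with $\e_0\,p_0|F|<\infty$ and $\e_0\,p_0\log p_0\leq S$. Let each sign $\omega_e$ flip independently at rate $1/2$, with $y$ fixed, and let $p_t$ be the density at time $t$. Then
\begin{equation}
\int_0^\infty\I(p_t)\,dt\leq\frac S4\quad\mbox{and}\quad\bigl|\e_0\,p_tF-\e_0\,p_0F\bigr|\leq\kappa\sqrt{tSN}.
\label{Flow}
\end{equation}
\end{lemma}\noindent
\textbf{Proof.} For each fixed $y$ we have $\partial_tp_t=-\sum_eD_ep_t$ on the finite cube. Using the inequality $(z-w)(\log z-\log w)\geq4(\sqrt z-\sqrt w)^2$ and then integrating in $y$, we get
$$
\e_0\,p_0\log p_0-\e_0\,p_T\log p_T=\int_0^T\sum_{e\in\E}\e_0\,D_ep_t\,D_e\log p_t\,dt\geq4\int_0^T\I(p_t)\,dt.
$$
Since $\e_0\,p_T\log p_T\geq0$, the first bound follows. Next, $D_ep=(\sqrt p+\sqrt{p^e})D_e\sqrt p$, so that $\e_0|D_ep|\leq2(\e_0(D_e\sqrt p)^2)^{1/2}$ for any density $p$. By (\ref{Kappa}) and the Cauchy-Schwarz inequality,
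$$
\Bigl|\frac{d}{dt}\e_0\,p_tF\Bigr|=\Bigl|\sum_{e\in\E}\e_0\,D_ep_t\,D_eF\Bigr|\leq\sum_{e\in\E}a_e\,\e_0|D_ep_t|\leq2\kappa\sqrt{N\I(p_t)}.
$$
Integrating in time and using the first bound gives the second. \done

We can now prove the main estimate. We extend each $\sigma\in\{-1,+1\}^A$ by zero outside $A$ and define
$$
\Phi_u(\omega,\sigma)=\int F(\omega,y)\prod_{x\in V}\nu_{u\sigma_x}(dy_x).
$$

\begin{proposition}\label{Prop1}
There exists $K_0\geq1$, depending only on $d$, such that for any $0<s\leq1/2$, with probability at least $1-e^{-s^2N}$ over uniform $\omega$,
\begin{equation}
\max_{\sigma\in\{-1,+1\}^A}\bigl(\Phi_s(\omega,\sigma)-\Phi_0(\omega,\sigma)\bigr)\leq K_0\,sN\Bigl(\frac{\kappa}{\sqrt\ell}+hs\,\ell^{d/2}\Bigr).
\label{Round}
\end{equation}
\end{proposition}\noindent
\textbf{Proof.} Let $\Omega$ be the set of $\omega$ for which (\ref{Round}) fails, and suppose that its probability exceeds $e^{-s^2N}$. Choose $\omega^0$ uniformly from $\Omega$, and then choose $\sigma$ uniformly among the maximizers in (\ref{Round}). The function $\Phi_u$ does not change if we reverse $\sigma$ on $U$ and $\omega$ on $\partial U$. Therefore the law of $(\omega^0,\sigma)$ is invariant under these transformations.

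Let $\omega^t$ evolve from $\omega^0$ by independent flips at rate $1/2$. For $0\leq u\leq s$, let $y^u$ have the law $\prod_{x\in V}\nu_{u\sigma_x}$ conditionally on $\sigma$ and $(\omega^t)_{t\geq0}$. The density $p_{t,u}$ of $(\omega^t,y^u)$ is gauge invariant. Define
$$
\varphi(t,u)=\e F(\omega^t,y^u)=\e_0\,p_{t,u}F.
$$
By construction, $\varphi(0,s)-\varphi(0,0)$ is larger than the right hand side of (\ref{Round}). We will bound this difference by first increasing $t$, then changing $u$, and then returning to $t=0$.

By the chain rule, the convexity of relative entropy and (\ref{KL}),
$$
\e_0\,p_{0,u}\log p_{0,u}\leq s^2N+u^2N\leq2s^2N.
$$
Lemma \ref{Lem3} then shows that for all $u\leq s$,
\begin{equation}
\int_0^\infty\I(p_{t,u})\,dt\leq s^2N,\qquad\sup_{t\leq1/\ell}|\varphi(t,u)-\varphi(0,u)|\leq\frac{2\kappa sN}{\sqrt\ell}.
\label{Time}
\end{equation}

Next, (\ref{Tilt}) gives
$$
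\partial_u\varphi(t,u)=\sum_{x\in A}\e\,\sigma_x\nabla_xF(\omega^t,y^u).
$$
Given $\sigma$, $\omega^t$ and the field outside a set $B\subseteq V$, the field in $B$ has the law $\prod_{x\in B}\nu_{u\sigma_x}$. By (\ref{KL}) and Pinsker's inequality, any bounded function $f$ of $(\sigma,\omega,y)$ therefore satisfies
\begin{equation}
\bigl|\e f(\sigma,\omega^t,y^u)-\e(\e_Bf)(\sigma,\omega^t,y^u)\bigr|\leq2s\sqrt{|B|}\,\|f\|_\infty.
\label{Pinsker}
\end{equation}
We apply this to $f=\sigma_x\nabla_xF$ and $B=B_x$, and then use the Cauchy-Schwarz inequality and Lemma \ref{Lem2}:
\begin{align*}
|\partial_u\varphi(t,u)|&\leq Khs\,\ell^{d/2}N+\Bigl(N\sum_{x\in A}\e_0\,p_{t,u}b_x^2\Bigr)^{1/2}\\
&\leq K\Bigl(hs\,\ell^{d/2}N+\frac{\kappa N}{\sqrt\ell}+h\,\ell^{(d-1)/2}\sqrt{N\I(p_{t,u})}\Bigr).
\end{align*}
By (\ref{Time}), the average of $\sqrt{\I(p_{t,u})}$ over $t\in[0,1/\ell]$ is at most $s\sqrt{\ell N}$. Consequently,
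$$
\varphi(0,s)-\varphi(0,0)\leq\frac{4\kappa sN}{\sqrt\ell}+\ell\int_0^{1/\ell}\!\!\int_0^s|\partial_u\varphi(t,u)|\,du\,dt\leq KsN\Bigl(\frac{\kappa}{\sqrt\ell}+hs\,\ell^{d/2}\Bigr).
$$
The last constant does not depend on $K_0$, so this is a contradiction if $K_0\geq K$. \done

On a general graph a partition into boxes is not available, and we use overlapping balls instead.

\begin{proposition}\label{Prop2}
Let $A=V=\Lambda$ be any graph with $N$ vertices, let $\ell\geq1$, and suppose that every ball of radius $2\ell$ has at most $v$ sites. If $0<s\leq v^{-3/2}/2$ then the conclusion of Proposition \ref{Prop1} holds with $\sqrt v$ in place of $\ell^{d/2}$ and with an absolute constant $K_0$.
\end{proposition}\noindent
\textbf{Proof.} We repeat the proof of Proposition \ref{Prop1}, taking $B_x$ to be the ball of radius $2\ell$ around $x$ and $b_x=\e_{B_x}\nabla_xF$. Lemmas \ref{Lem1} and \ref{Lem3} hold on any graph, so we only need a replacement for (\ref{Sum}) when $p=p_{t,u}$.

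Fix an edge $e$ and let $W=\{x:e\in\E_x\}$. For $x\in W$ we have $W\subseteq B_x$, and in particular $|W|\leq v$. The functions $c_x=\e_W(k(y_x)D_eF)$ satisfy $\sum_{x\in W}c_x^2\leq a_e^2$ by Bessel's inequality. Since $D_eb_x=\e_{B_x}c_x$, Jensen's inequality and (\ref{Pinsker}) give
$$
\sum_{x\in W}\e_0\,p(D_eb_x)^2\leq\sum_{x\in W}\e_0\,p\,\e_{B_x}c_x^2\leq\sum_{x\in W}\bigl(\e_0\,pc_x^2+2s\sqrt v\,a_e^2\bigr)\leq2a_e^2.
$$
Summing (\ref{Single}) over $x$ now yields $\ell\sum_x\e_0\,pb_x^2\leq4\kappa^2N+2h^2v\,\I(p)$, which is (\ref{Sum}) with $v$ in place of $\ell^d$. \done

\section{Proof of the main results.}

We begin by making the law of the field symmetric. Let $(\tau_x)_{x\in\Lambda}$ be i.i.d.\ symmetric signs independent of everything else, and replace
\begin{equation}
J_{\{x,x'\}}\mapsto\tau_x\tau_{x'}J_{\{x,x'\}},\quad y_x\mapsto\tau_xy_x,\quad\sigma_x\mapsto\tau_x\sigma_x,\quad\rho_x\mapsto\tau_x\rho_x.
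\label{Twirl}
\end{equation}
This preserves the overlap, and the new configurations are samples from the Gibbs measures with the new couplings and field. The new couplings have the original law and are independent of $\tau$ and the field. Therefore we can assume that the $y_x$ are i.i.d.\ with law $\nu_0$ and are independent of the pair $(J,\sigma)$. Here $\nu_0$ is as in (G) for Theorems \ref{Th1}--\ref{Th3} and as in (U) for Theorem \ref{Th4}.

\smallskip
\noindent
\textbf{Proof of Theorems \ref{Th1} and \ref{Th3}.} Consider the lattice first. By (\ref{Coup}), the bound (\ref{Kappa}) fails with probability at most $2^{|\E|}e^{-\kappa^2N/4}$. Fix $\kappa\geq1$, depending only on $d$, such that this is at most $e^{-N}$ for all $\ell\leq L$. Let
\begin{equation}
\ell=\Bigl\lceil\Bigl(\frac{8K_0\kappa}{\bar hq}\Bigr)^2\Bigr\rceil,\qquad s=\frac{q}{8K_0\,\ell^{d/2}}.
\label{Choice}
\end{equation}
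If $\ell>L$ then $q^{2d+4}(\bar h^2L)^d\leq K$ and (\ref{Main}) is trivial, so we assume that $\ell\leq L$. With this choice, the right hand side of (\ref{Round}) is at most $hsqN/4$.

Restrict $\sigma$ to $A$, extend it by zero, and consider
$$
X=F(J,y+hs\sigma)-F(J,y).
$$
Conditionally on $J$, $\sigma$ and the field outside $V$, the mean of $X$ is $\Phi_s(\omega,\sigma)-\Phi_0(\omega,\sigma)$. By Proposition \ref{Prop1}, it is at most $hsqN/4$ outside an event of probability $e^{-N}+e^{-s^2N}$.

The variable $X$ is $2$-Lipschitz in each $y_x=h_0\varepsilon_x+hg_x$. Gaussian concentration in $(g_x)_{x\in V}$ and the bounded differences inequality in $(\varepsilon_x)_{x\in V}$ give
$$
\e_V\exp\lambda(X-\e_VX)\leq\exp\bigl(2\lambda^2(h^2+h_0^2)|V|\bigr).
$$
Since $|V|\leq KN$, we conclude that
\begin{equation}
\p\Bigl(X>\frac{hsqN}{2}\Bigr)\leq e^{-N}+e^{-s^2N}+\exp\Bigl(-\frac{h^2s^2q^2N}{K(h^2+h_0^2)}\Bigr).
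\label{Xtail}
\end{equation}

If $\beta_2<\infty$ then $\exp\beta_2X$ is the $G^2$-average of $\exp(\beta_2hsNR)$, and Markov's inequality gives
\begin{equation}
G^2\bigl(\rho:R(\sigma,\rho)\geq q\bigr)\leq\exp\beta_2(X-hsqN).
\label{Chernoff}
\end{equation}
If $\beta_2=\infty$ then every maximizer $\rho$ satisfies $hsNR\leq X$, so the left hand side of (\ref{Chernoff}) vanishes whenever $X<hsqN$. In both cases,
\begin{equation}
\e\la I(R\geq q)\ra\leq\p\Bigl(X>\frac{hsqN}{2}\Bigr)+\exp\Bigl(-\frac{\bar\beta hsqN}{2}\Bigr).
\label{Final}
\end{equation}
Replacing $\sigma$ by $-\sigma$ gives the same bound for the event $R\leq-q$. By (\ref{Choice}) we have $s\leq\bar h$, and hence
$$
hsq\geq s^2q^2\geq q^{2d+4}\,\bar h^{2d}/K.
$$
Together with (\ref{Xtail}) and (\ref{Final}), this proves Theorem \ref{Th1}.

For Theorem \ref{Th3}, we choose $\kappa$ depending on $\Delta$, define $\ell$ by (\ref{Choice}), and take $v=(\Delta+1)^{2\ell}$ and $s=qv^{-3/2}/(8K_0)$. Using Proposition \ref{Prop2} in place of Proposition \ref{Prop1}, we obtain (\ref{Xtail}) with an absolute constant $K$, and then (\ref{Final}). Since $s$ does not depend on $N$, the theorem follows. \done

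\noindent
\textbf{Proof of Theorem \ref{Th2}.} Fix $0<q\leq1$, take $A=\Lambda=\Lambda_n$, and define $\ell$ and $s$ by (\ref{Choice}). They do not depend on $n$. For nonrandom boundary conditions $\eta$ and $\eta'$, let $G^{1,\eta}$ and $G^{2,\eta'}$ be the Gibbs measures of the two systems in $\Lambda_n$. The reduction (\ref{Twirl}) still applies if we put $\tau_x=1$ outside $\Lambda_n$. Hence (\ref{Xtail}) holds for $\sigma$ sampled from $G^{1,\eta}$, where $X$ is defined as before with free boundary conditions.

Imposing the boundary condition $\eta'$ changes $X$ by at most $2\sum_{e\in\partial\Lambda_n}|J_e|$. Since $|\partial\Lambda_n|=o(N)$, condition (\ref{Coup}) implies that this exceeds $hsqN/4$ with probability exponentially small in $N$. Applying (\ref{Chernoff}) to $G^{2,\eta'}$, for both $\sigma$ and $-\sigma$, we find $c>0$ such that for all large $n$ and all $\eta,\eta'$,
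$$
\e\,(G^{1,\eta}\times G^{2,\eta'})(|R|\geq q)\leq e^{-cN}.
$$
There are only $e^{o(N)}$ pairs of boundary conditions. Therefore, almost surely,
$$
\sum_{n\geq1}\ \max_{\eta,\eta'}\ (G^{1,\eta}\times G^{2,\eta'})(|R|\geq q)<\infty,
$$
and this holds simultaneously for all rational $q\in(0,1]$. For any Gibbs states $\mu^1$ and $\mu^2$, the marginal of $\mu^1\times\mu^2$ in $\Lambda_n$ is a mixture of the measures $G^{1,\eta}\times G^{2,\eta'}$. The Borel-Cantelli lemma for $\mu^1\times\mu^2$ finishes the proof. \done

\noindent
\textbf{Proof of Theorem \ref{Th4}.} After (\ref{Twirl}) we have $y_x=h\tau_x$, and the magnetization becomes $M=N^{-1}\sum_{x\in A}\tau_x\rho_x$. Define $\ell$ and $s$ by (\ref{Choice}), and again assume that $\ell\leq L$. Let
$$
X=F(J,y')-F(J,y),
$$
where $y'_x=(1-s)y_x+sh\sigma_x$ for $x\in A$ and $y'_x=y_x$ otherwise.

Suppose that we replace each $y_x$, $x\in A$, by $h\sigma_x$ independently with probability $s$. The resulting field has the law $\prod_x\nu_{s\sigma_x}$ on $V$, and its mean given $y$ and $\sigma$ is $y'$. Since $F$ is convex, Jensen's inequality gives
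$$
\e_VX\leq\Phi_s(\omega,\sigma)-\Phi_0(\omega,\sigma).
$$
Reversing one $y_x$ changes $X$ by at most $4h$. Thus Proposition \ref{Prop1}, in case (U), and the bounded differences inequality give (\ref{Xtail}) with $h_0=0$. Since
$$
\sum_x(y'_x-y_x)\rho_x=hsN(R-M),
$$
the bounds (\ref{Chernoff}) and (\ref{Final}) hold with $R-M$ in place of $R$. The same argument with $-\sigma$ controls $-R-M$, and (\ref{Unif}) follows.

For the second statement, we have
$$
\e\la|R|\ra\leq\e\la M\ra+q+2\,\e\la I(|R|\geq M+q)\ra
$$
for every $q$, so it is enough to show that $m=\e\la M\ra$ tends to zero. If $\beta_2<\infty$ then $\la\rho_x\ra=\tanh\beta_2(h\tau_x+z_x)$, where $z_x$ does not depend on $\tau_x$. Averaging over $\tau_x$ gives $|m|\leq\beta_2h$.

Now let $\beta_2=\infty$, and suppose that the couplings have a bounded density. Let $G'$ be the zero field Gibbs measure at the inverse temperature $\gamma=h^{-1/2}$, with partition function $Z'$ and entropy $S'$, and let $H_*=\max H(\cdot\,;J,0)$. Then $\log Z'\leq\gamma H_*+S'$, while every $\rho$ in the support of $G^2$ satisfies $H(\rho;J,0)\geq H_*-2hN$. It follows that
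$$
\KL(G^2\|G')\leq-\la\log G'(\rho)\ra\leq S'+2\gamma hN.
$$
Since $G'$ is independent of $\tau$, the variational formula for relative entropy and Jensen's inequality give, for any $\lambda\in\Reals$,
$$
\lambda Nm\leq\e\,\KL(G^2\|G')+\e\log\sum_\rho G'(\rho)\exp\Bigl(\lambda\sum_x\tau_x\rho_x\Bigr)\leq\e S'+2\gamma hN+\frac{\lambda^2N}{2}.
$$

It remains to bound the entropy. Since $\Lambda$ is connected, a configuration is determined by one spin and the products $\rho_x\rho_{x'}$ over the edges $e=\{x,x'\}$. Hence $S'$ is at most $\log2$ plus the sum of the entropies of these products. Under $G'$, such a product has mean $\tanh\gamma(J_e+z_e)$, where $z_e$ does not depend on $J_e$. The integral of its entropy over $J_e\in\Reals$ with respect to the Lebesgue measure is an absolute constant divided by $\gamma$. Thus $\e S'\leq\log2+K'N/\gamma$, where $K'$ depends only on $d$ and the bound on the density. Taking $\lambda=m$, we get
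$$
\frac{m^2}{2}\leq\frac{\log2}{N}+(K'+2)\sqrt h,
$$
which tends to zero. \done

\end{document}
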